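# A short proof of the master lower bound for quantum channel learning with limited parallel access

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subramanian, Kwon and Jiang recently proved a lower bound for all adaptive, ancilla-assisted protocols that probe a quantum channel $c$ copies at a time. This master lemma underlies their hardness results for learning qudit and bosonic transfer matrices. Its proof relies on a martingale tail bound imported from state learning. We give a short, self-contained proof that replaces the tail bound by one algebraic identity for $1/(1+L)$, where $L$ is the likelihood ratio. The proof covers infinite-dimensional systems and arbitrary measurements, and it bounds the success probability after $T$ rounds by $1/2+\sqrt{T\Delta/2}$, where $\Delta$ is the parameter of the master lemma. We then derive the lower bounds for plain, self-conjugate and conjugate access from a single averaging estimate, with a larger effective dimension for bosonic modes. The bounds also hold when the $c$ calls within a round are sequential.

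## I. Introduction

The number of experiments needed to characterize a quantum system depends strongly on how many copies of it can be processed together. Estimating all Pauli expectation values of a multi-qubit state takes exponentially many single-copy measurements, whereas two-copy measurements give their absolute values efficiently [2–4]. For qudits of prime dimension $d$ the transition occurs at $d$ copies [5]. Access to the complex-conjugate state gives a similar advantage, both for qudits [6] and for bosonic modes [7].

For channels, the corresponding task is to estimate entries of a transfer matrix [8]. Lower bounds are harder here because the learner also chooses the input. Subramanian, Kwon and Jiang [1] treated this problem for protocols that make $c$ parallel calls per round and keep only classical information between rounds. Their main result is a *master lemma* (Lemma III.1 of Ref. [1], with a sharper version in its Appendix B). It says that $\Omega(1/\Delta)$ rounds are needed to distinguish a replacement channel from a random perturbation of it, where $\Delta$ is given explicitly by operator norms.

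The main difficulty in that lemma is adaptivity. The parameter $\Delta$ controls one round only on average over the perturbation, and the learner can tune later rounds to earlier outcomes. Ref. [1] handles this with a one-sided form of Le Cam's method and a tail bound for the likelihood ratio, Lemma 21 of Chen, Gong and Ye [4], which rests on martingale concentration. The hierarchy of Ref. [5] relies on the same machinery. It is natural to ask whether any tail bound is needed.

In this work we show that none is. Under the null hypothesis, the expectation of $1/(1+L)$ starts at $1/2$ and rises by at most $\Delta$ per round. One application of the Cauchy–Schwarz inequality then gives the master lemma. The entire proof is in Appendix A and uses no result of Refs. [1, 4]. Table I compares the two arguments.

**Table I.** Steps in the two proofs of the master lemma.

| Step | Ref. [1] | This work |
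|---|---|---|
| One round | Schmidt decompositions | Vectorization of the input |
| Adaptivity | Martingale tail bound of Ref. [4] | The identity (A3) |
| Success probability | One-sided Le Cam bound with a threshold | Cauchy–Schwarz |
| Sum over the $c$ copies | Cauchy–Schwarz with optimized weights | Triangle inequality |
| Continuous outcomes | Differentiation of measures along balls | Scalar Radon–Nikodym theorem |

Several ingredients have earlier sources. Our description of one round is the usual vectorization behind quantum testers [9, 10], recently used for adaptive process tomography in Ref. [11]. An equivalent formula appears in Ref. [1], and the passage from squared expectation values to two-copy operator norms is taken from Refs. [1, 5].

Bounds on total variation in terms of conditional divergences go back at least to Kabanov, Liptser and Shiryaev [12]. Up to its constant, our Lemma 7 also follows from the Hellinger chain rule of Jayram [13] (see Ref. [14], Lemma D.2), which is a stronger statement with a longer proof. The quantity we track is an affine function of the Vincze–Le Cam divergence [15]. Tao and Shen [16] use a related idea, a backward induction with operator resolvents, for state learning with a small persistent memory. Our contribution to this step is the direct proof from Eq. (A3).

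Sec. II fixes the learning task and Sec. III states the master lemma. Sec. IV gives its consequences for channel learning, Sec. V extends them to sequential access, and Sec. VI concludes. Full proofs are in the appendices.

## II. Transfer matrices and the learning task

Hilbert spaces are separable, and all dependence on parameters and past outcomes is measurable. Transposes refer to a fixed orthonormal basis, which is the computational basis for qudits and the Fock basis for modes. We write $\|\cdot\|$ for the operator norm, $\operatorname{Re}A=(A+A^\dagger)/2$ and $\operatorname{Im}A=(A-A^\dagger)/2i$. The conjugate of a channel is $\mathcal E^*(X)=\mathcal E(X^T)^T$. The rest of this section is needed only for the applications.

For $m$ qudits of prime dimension $d$, let $\omega=e^{2\pi i/d}$ and let $X,Z$ be the shift and phase operators. For $u=(q,p)\in\mathbb F_d^{2m}$, the displacement operator is

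$$
D(u)=\omega^{2^{-1}q\cdot p}X^qZ^p\quad(d\text{ odd}),\qquad D(u)=i^{\,q\cdot p}X^qZ^p\quad(d=2),
$$

where for $d=2$ the dot product is an integer. Phase conventions do not affect the task below. These operators satisfy $\operatorname{Tr}[D(u)^\dagger D(w)]=d^m\delta_{uw}$. For odd $d$ we have $D(q,p)^\dagger=D(-q,-p)$ and $D(q,p)^T=D(-q,p)$. For $d=2$ they are Hermitian, and they are real when $q\cdot p$ is even.

For $m$ modes and $u\in\mathbb C^m$, let $D(u)=\exp\sum_j(u_j\hat a_j^\dagger-u_j^*\hat a_j)$, so that $D(u)^T=D(-u^*)$. Let $\sigma_r\propto(\tanh r)^{2\hat n}$ be the thermal marginal of $m$ two-mode squeezed vacua with squeezing $r>0$. The standard characteristic function of these squeezed vacua reads

$$
g_r(u,w):=\operatorname{Tr}\big[D(u)\sigma_r^{1/2}D(w)^\dagger\sigma_r^{1/2}\big]
=\exp\Big(-\tfrac14e^{2r}|u-w|^2-\tfrac14e^{-2r}|u+w|^2\Big). \tag{1}
$$

The transfer matrix of $\mathcal E$ consists of displacement expectation values in its Choi state:

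$$
C_{\mathcal E}(\alpha,\beta)=\operatorname{Tr}[D(\beta)\,\mathcal E(X_\alpha)],\qquad
X_\alpha=\begin{cases}D(\alpha)^\dagger/d^m&\text{for a qudit input},\\ \sigma_r^{1/2}D(\alpha)\sigma_r^{1/2}&\text{for a bosonic input}.\end{cases} \tag{2}
$$

These are Eqs. (14) and (16) of Ref. [1]. That paper also writes the bosonic function with $\alpha\to-\alpha$ and with a known prefactor, at most one, removed. An $\epsilon$-accurate estimate in that convention gives one in ours, so our lower bounds apply to both.

**Problem 1 (Absolute value estimation).** The channel maps $m$ qudits to $m'$ qudits, $m$ qudits to $m'$ modes, or $m$ modes to $m'$ modes. The qudit dimensions $d,d'$ are prime. After its last channel call, the learner receives a query $(\alpha,\beta)$, in which bosonic labels obey $|\alpha|^2\le\kappa m$ and $|\beta|^2\le\kappa'm'$ for given $\kappa,\kappa'>0$. For every channel and query, it must estimate $|C_{\mathcal E}(\alpha,\beta)|$ within $\epsilon$ with probability at least $2/3$.

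## III. General lower bound for $c$-copy protocols

We use the access model and the discrimination task of Ref. [1]. The spaces $\mathcal H_{\rm in}$ and $\mathcal H_{\rm out}$ are now arbitrary.

**Definition ($c$-copy protocol).** A protocol of depth $T$ has $T$ rounds. In each round the learner prepares a state on $\mathcal H_{\rm in}^{\otimes c}\otimes\mathcal H_{\rm anc}$, applies $\mathcal E^{\otimes c}\otimes\mathrm{id}$, and measures a POVM with outcomes in a measurable space $S$. The ancilla is unrestricted. The state and the POVM may depend on all earlier outcomes, and only the outcomes are kept.

**Problem 2 (Many-one discrimination with revelation).** Let $\rho_0$ be a state on $\mathcal H_{\rm out}$, and let $\theta=(u,v)$ with $u,v$ independent random parameters. Let $K_{x,u}$ and $W_{x,v}$ be bounded operators with $K_{0,u}=I$ and $W_{0,v}=I$, such that

$$
\mathcal E_\theta(X)=\sum_{x=0}^{l}\operatorname{Tr}[K_{x,u}X]\;\rho_0^{1/2}W_{x,v}\,\rho_0^{1/2} \tag{3}
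$$

is always a channel. The learner is given either $\mathcal E_\theta$ or the null channel $\mathcal E_0(X)=\operatorname{Tr}[X]\rho_0$, each with probability $1/2$. After the last round it is told $\theta$ and must say which channel it had.

We encode the channel (3) by the operator

$$
M_\theta=\sum_{x=0}^l W_{x,v}\otimes K_{x,u}^T \tag{4}
$$

on $\mathcal H_{\rm out}\otimes\mathcal H_{\rm in}$, so that the null channel corresponds to $M=I$. For $\mathbf x\in\{0,\dots,l\}^c$, put $W_{\mathbf x}=\bigotimes_iW_{x_i,v}$ and $K_{\mathbf x}=\bigotimes_iK_{x_i,u}$. For any family of operators $A_\theta$, define

$$
\|A\|_{\rm av}=\sup_\tau\big(\mathbb E_\theta\,|\operatorname{Tr}[\tau A_\theta]|^2\big)^{1/2}, \tag{5}
$$

where $\tau$ ranges over density operators. As a supremum of $L^2$ norms, it obeys the triangle inequality.

**Theorem 1 (Master lemma).** Every $c$-copy protocol of depth $T$ solves Problem 2 with probability

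$$
p_{\rm succ}\le\frac12+\sqrt{\frac{T\Delta_0}{2}},\qquad \Delta_0=\big\|M^{\otimes c}-I\big\|_{\rm av}^2 . \tag{6}
$$

This holds even if $u$ and $v$ are correlated. When they are independent, $\Delta_0\le\Delta_1\le\Delta$, where

$$
\Delta_1=\Big(\sum_{\mathbf x\ne\mathbf 0}\big\|W_{\mathbf x}\otimes K_{\mathbf x}^T\big\|_{\rm av}\Big)^2,\qquad
\Delta=\Big(\sum_{\mathbf x\ne\mathbf 0}\sqrt{\big\|\mathbb E_v\,W_{\mathbf x}\otimes W_{\mathbf x}^\dagger\big\|\;\big\|\mathbb E_u\,K_{\mathbf x}\otimes K_{\mathbf x}^\dagger\big\|}\Big)^2 . \tag{7}
$$

In particular, success probability $1/2+\eta$ requires $T\ge2\eta^2/\Delta_1\ge2\eta^2/\Delta$.

For Hermitian $K$ and $W$, the bound with $\Delta$ is Lemma III.1 of Ref. [1], and the bound with $\Delta_1$ is its extended version. Hermiticity is implicit there, and without it the adjoints in Eq. (7) are necessary. To see this, take $c=1$, $\rho_0=I/2$, $W_1=W_2=Z$ and $K_1=K_2^\dagger=e^{iu}I/2$ with a uniform angle $u$. Both averages $\mathbb E_uK_x^{\otimes2}$ vanish, yet the output $(I+Z\cos u)/2$ is distinguishable from $I/2$.

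We prove Theorem 1 in Appendix A and describe the idea here. The likelihood ratio of round $t$ is $Z_t=\operatorname{Tr}[\tau_tM_\theta^{\otimes c}]$, where the state $\tau_t$ depends only on the outcomes. Under the null hypothesis the outcomes are independent of $\theta$, so $\mathbb E(Z_t-1)^2\le\Delta_0$ however the learner adapts.

It remains to control the product $L_t=Z_1\cdots Z_t$. Its second moment grows by $\mathbb E[L_{t-1}^2(Z_t-1)^2]$ in round $t$. The weight $L_{t-1}^2$ can be large and depends on $\theta$, so the averaged bound does not apply. Relative entropy from the null hypothesis has no such weight, but it is infinite whenever $Z_t$ vanishes with positive probability. The function $1/(1+L_t)$, which is the posterior probability of the null hypothesis, avoids both problems. Its second-order remainder is $(Z_t-1)^2$ times a weight that never exceeds one.

## IV. Results for channel learning

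We assign an effective dimension to each side of the channel:

$$
N_{\rm in}=\begin{cases}d^m&\text{for qudits},\\(1+\kappa\tanh^22r)^m&\text{for modes},\end{cases}\qquad
N_{\rm out}=\begin{cases}d'^{\,m'}&\text{for qudits},\\(1+\kappa')^{m'}&\text{for modes}.\end{cases}
$$

Let $N=N_{\rm in}N_{\rm out}$. For $k\ge1$, let $N_k$ be the same product with the factor of a qudit side omitted if its local dimension divides $k$. Set $\lambda=5\epsilon$ for a qudit output and $\lambda=16\epsilon$ for a bosonic output, and write $z=c\lambda$. For a bosonic input we assume $\cosh2r\ge\kappa m$. The three theorems below are proved together in Appendix B.

### A. Lower bounds without the conjugate channel

**Theorem 2.** If $\lambda\le1$, every $c$-copy protocol for Problem 1 has depth

$$
T\ge\frac1{90}\Big(\sum_{k=1}^c\binom ck\frac{\lambda^k}{\sqrt{N_k}}\Big)^{-2}. \tag{8}
$$

For $z=O(1)$ this has two consequences.

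- If $c$ is smaller than every qudit dimension present, then $T=\Omega(N/z^2)$. For channels from modes to modes this condition is empty.
- If both sides consist of qudits of dimension $d$, then $T=\Omega\big(\min\{N/z^2,\,(d/(ez))^{2d}\}\big)$.

This contains Theorems IV.2 and IV.3 of Ref. [1]. The first of these is stated for accuracy $\epsilon=\epsilon'/(8e)$, in which case $ez\le c\epsilon'$. In the second, the effective dimension per output mode is $\sqrt{1+(0.99\kappa')^2}$. Here it is $1+\kappa'$, with the same improvement at the input, and no minimum number of modes is required. A base linear in $\kappa$ was previously obtained for state learning [1, 7].

### B. Lower bounds for one copy of a self-conjugate channel

**Theorem 3.** If $\lambda\le1/2$, every $1$-copy protocol that solves Problem 1 under the promise $\mathcal E=\mathcal E^*$ has depth $T\ge N/(360\lambda^2)$.

This contains Theorems IV.4 and IV.5 of Ref. [1].

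### C. Lower bounds with the conjugate channel

**Theorem 4.** If $\lambda\le1$ and $z=O(1)$, every protocol for Problem 1 with $c$-copy access to $\mathcal E\otimes\mathcal E^*$ has depth $T=\Omega(\min\{N/z^2,\,z^{-4}\})$.

The hypotheses of Theorems IV.6 and IV.7 of Ref. [1] give $Nz^2=\Omega(1)$, so we recover their bound $T=\Omega(c^{-4}\epsilon^{-4})$. The restriction $c<\min(d,d')$ made there for qudits is not needed.

## V. Implications for sequential access

Call a protocol *$c$-sequential* if, within each round, the learner makes its $c$ calls one after another, with arbitrary quantum operations and an unrestricted ancilla in between. As before, only classical information passes from one round to the next. Ref. [1] leaves sequential protocols for future work.

**Proposition 5.** Theorems 1–4 hold unchanged for $c$-sequential protocols.

The only property of a round that we use is the factorization (A1) of its output state, and Appendix C shows that interleaved operations preserve it. Hence, in the regime $c\epsilon=O(1)$, fewer than $d$ calls per round cannot learn qudit transfer matrices efficiently, whether they are made in parallel or in sequence.

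## VI. Conclusions and outlook

The master lemma follows from two facts. The likelihood ratio of a round is an expectation value in a state that does not depend on the hidden parameter, and $1/(1+L)$ has a uniformly bounded second-order remainder. The second fact is classical, so it can also be used in other adaptive lower bounds that start from an averaged $\chi^2$ estimate. We have not revisited the upper bounds of Ref. [1], its extension to composite dimensions, or its results on the limitations of Choi-state learning. Our argument does not cover quantum memory that persists between rounds, and it would be interesting to combine it with the methods of Ref. [16] for that purpose.

## Appendix A: Proof of the master lemma

By conditioning on any private randomness, we may assume that the learner's choice of state and POVM is a function of the past outcomes. By enlarging the ancilla, we may assume that every input is pure. We use the canonical purification, which depends continuously on the state.

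### 1. One round

**Lemma 6.** For every pure input $\psi$ there is a Hilbert–Schmidt operator $R$, independent of $\theta$, such that

$$
(\mathcal E_\theta^{\otimes c}\otimes\mathrm{id})(\psi)=R\,M_\theta^{\otimes c}R^\dagger,\qquad(\mathcal E_0^{\otimes c}\otimes\mathrm{id})(\psi)=RR^\dagger. \tag{A1}
$$

*Proof.* Write $|\psi\rangle=\sum_i|i\rangle\otimes A|i\rangle$ with $A:\mathcal H_{\rm in}^{\otimes c}\to\mathcal H_{\rm anc}$ Hilbert–Schmidt. For every bounded $K$,

$$
\operatorname{Tr}_{\rm in}[(K\otimes I)\psi]=\sum_{i,j}\langle j|K|i\rangle\,A|i\rangle\langle j|A^\dagger=AK^TA^\dagger .
$$

By Eq. (3), the output is therefore $\sum_{\mathbf x}R(W_{\mathbf x}\otimes K_{\mathbf x}^T)R^\dagger$ with $R=(\rho_0^{1/2})^{\otimes c}\otimes A$. Up to the order of tensor factors, $\sum_{\mathbf x}W_{\mathbf x}\otimes K_{\mathbf x}^T=M_\theta^{\otimes c}$. The term $\mathbf x=\mathbf 0$ is the null output. ∎

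### 2. Many rounds

**Lemma 7.** Let $Z_1,\dots,Z_T\ge0$ be adapted to a filtration $(\mathcal F_t)$, with $\mathbb E[Z_t\mid\mathcal F_{t-1}]=1$. Let $L_t=Z_1\cdots Z_t$ and $L_0=1$. Then

$$
\big(\mathbb E|L_T-1|\big)^2\le8\sum_{t=1}^T\mathbb E(Z_t-1)^2. \tag{A2}
$$

*Proof.* For real $L,Z\ge0$,

$$
\frac1{1+LZ}=\frac1{1+L}-\frac{L}{(1+L)^2}\,(Z-1)+\frac{L^2}{(1+L)^2(1+LZ)}\,(Z-1)^2. \tag{A3}
$$

Put $L=L_{t-1}$ and $Z=Z_t$. The middle term has mean zero, and the coefficient of $(Z-1)^2$ is at most one. Summing over $t$ gives

$$
\mathbb E\frac1{1+L_T}\le\frac12+\sum_{t=1}^T\mathbb E(Z_t-1)^2 .
$$

Now $\mathbb EL_T=1$ and $(L-1)^2/(1+L)=L-3+4/(1+L)$. By Cauchy–Schwarz,

$$
\big(\mathbb E|L_T-1|\big)^2\le\mathbb E[1+L_T]\;\mathbb E\frac{(L_T-1)^2}{1+L_T}=8\Big(\mathbb E\frac1{1+L_T}-\frac12\Big).
$$

The last two displays give Eq. (A2). ∎

### 3. Proof of Theorem 1

We first take $S$ countable. The last step removes this assumption.

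**Likelihood ratios.** After the history $h=(s_1,\dots,s_{t-1})$, let $R_h$ be the operator of Lemma 6 and let $F_h$ be the POVM. The positive operator $R_h^\dagger F_h(s)R_h$ has trace $p_0(s|h)$, the null probability of outcome $s$. It therefore equals $p_0(s|h)\,\tau_t$ for a state $\tau_t=\tau_t(h,s)$, which is arbitrary if the trace is zero. By Eq. (A1),

$$
p_\theta(s|h)=Z_t\;p_0(s|h),\qquad Z_t=\operatorname{Tr}\big[\tau_tM_\theta^{\otimes c}\big]. \tag{A4}
$$

Let $\mathbb E_0$ denote expectation over $(\theta,s_1,\dots,s_T)$ under the null hypothesis, and let $\mathcal F_t$ be generated by $\theta,s_1,\dots,s_t$. By Eq. (A4), $Z_t\ge0$ almost surely, $\mathbb E_0[Z_t\mid\mathcal F_{t-1}]=1$, and $L_T$ is the likelihood ratio of the learner's full data $(\theta,s_1,\dots,s_T)$.

**Success probability.** Under the null hypothesis $\theta$ is independent of the outcomes, and hence of $\tau_t$. Averaging over $\theta$ first gives

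$$
\mathbb E_0(Z_t-1)^2=\mathbb E_0\big|\operatorname{Tr}[\tau_t(M_\theta^{\otimes c}-I)]\big|^2\le\Delta_0 .
$$

Let $\varphi\in[0,1]$ be the probability that the learner answers "$\mathcal E_\theta$" given its data. Since $\mathbb E_0L_T=1$, Lemma 7 gives

$$
p_{\rm succ}-\frac12=\frac12\,\mathbb E_0\big[(\varphi-\tfrac12)(L_T-1)\big]\le\frac14\,\mathbb E_0|L_T-1|\le\sqrt{\frac{T\Delta_0}2}.
$$

This is Eq. (6).

**Operator norms.** Since $M_\theta^{\otimes c}-I=\sum_{\mathbf x\neq\mathbf 0}W_{\mathbf x}\otimes K_{\mathbf x}^T$, the triangle inequality gives $\Delta_0\le\Delta_1$. Next, $|\operatorname{Tr}[\tau A]|^2=\operatorname{Tr}[(\tau\otimes\tau)(A\otimes A^\dagger)]$, so

$$
\|A\|_{\rm av}^2\le\big\|\mathbb E_\theta\,A_\theta\otimes A_\theta^\dagger\big\|. \tag{A5}
$$

For $A=W_{\mathbf x}\otimes K_{\mathbf x}^T$ and independent $u,v$, the average on the right is the tensor product of $\mathbb E_vW_{\mathbf x}\otimes W_{\mathbf x}^\dagger$ and $(\mathbb E_uK_{\mathbf x}\otimes K_{\mathbf x}^\dagger)^T$. Transposition preserves the norm, so $\Delta_1\le\Delta$.

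**Arbitrary outcome spaces.** Only the construction of $\tau_t$ changes. Let $P_t$ be the null law of the first $t$ outcomes. For a measurable $B\subseteq S^t$ with sections $B_h=\{s:(h,s)\in B\}$, set

$$
G(B)=\int P_{t-1}(dh)\;R_h^\dagger F_h(B_h)R_h .
$$

This operator is positive and has trace $P_t(B)$. Each matrix entry of $G$ is thus a complex measure that is absolutely continuous with respect to $P_t$. Let $\tau_t$ be the matrix of their Radon–Nikodym densities.

Almost surely, the diagonal of $\tau_t$ sums to one, by monotone convergence. Almost surely, its quadratic form is also nonnegative on the countably many finitely supported vectors with entries in $\mathbb Q+i\mathbb Q$. So $\tau_t$ is almost surely a state, and comparing entries gives $G(B)=\int_B\tau_t\,dP_t$. Taking the trace against $M_\theta^{\otimes c}$ gives, for every $\theta$, the general form of Eq. (A4):

$$
P_{t-1}(dh)\,p_\theta(ds|h)=Z_t\;P_t(dh,ds).
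$$

The left side is a positive measure whose $h$-marginal is $P_{t-1}$, so $Z_t\geq0$ and $\mathbb E_0[Z_t\mid\mathcal F_{t-1}]=1$. Multiplying by $L_{t-1}$ and using induction shows that $L_t$ is the likelihood ratio after $t$ rounds. The remaining steps apply unchanged. ∎

## Appendix B: Sample complexity bounds for the learning problem

### 1. Averages of displacement operators

**Lemma 8.** Let $V_u$ be a tensor product of $k\ge1$ factors, each equal to $D(u)$ or $D(u)^\dagger$ in a fixed pattern, and let $Q=\mathbb E_uV_u\otimes V_u^\dagger$. Then $\|Q\|\le1$, and the following hold.

- If $u$ is uniform on $\mathbb F_d^{2m}$ and $d\nmid k$, then $\|Q\|=d^{-m}$.
- If $u\in\mathbb C^m$ has independent circular Gaussian entries with $\mathbb E|u_j|^2=\nu$, then $\|Q\|=(1+k\nu)^{-m}\le(1+\nu)^{-m}$.

*Proof.* The operator $Q$ is an average of unitaries, so $\|Q\|\le1$. It factorizes over the $m$ sites, so we may take $m=1$.

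For a qudit, $D(u)D(w)=\omega^{[u,w]}D(w)D(u)$ for a nondegenerate alternating form $[\cdot,\cdot]$, and the adjoints obey the same relation. Also $V_uV_w$ equals $V_{u+w}$ up to a phase. Hence $Q_u=V_u\otimes V_u^\dagger$ satisfies $Q_u^\dagger=Q_{-u}$ and $Q_uQ_w=\omega^{k[u,w]}Q_{u+w}$. It follows that $Q$ is Hermitian and

$$
Q^2=d^{-4}\sum_yQ_y\sum_u\omega^{k[u,y]}=d^{-2}I .
$$

For a mode, $V_u\otimes V_u^\dagger$ is the displacement by $\gamma=\sqrt{2k}\,u$ of one collective mode $(2k)^{-1/2}\sum_{j=1}^{2k}\pm\hat a_j$. Averaging over the phase of $\gamma$ leaves only the Fock-diagonal entries $\langle n|D(\gamma)|n\rangle=e^{-|\gamma|^2/2}\mathrm{Lag}_n(|\gamma|^2)$, where $\mathrm{Lag}_n$ is the Laguerre polynomial [17]. The variable $|\gamma|^2$ is exponential with mean $2k\nu$. Using $\int_0^\infty e^{-by}\mathrm{Lag}_n(y)\,dy=(b-1)^n/b^{n+1}$ with $b=\frac12+\frac1{2k\nu}$, we find the eigenvalues $(1-k\nu)^n/(1+k\nu)^{n+1}$. The largest modulus occurs at $n=0$. ∎

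### 2. Proof of Theorems 2–4

**Hard channels.** We use a variant of the sparse channels of Ref. [1], whose bosonic outputs are the three-peak states of Ref. [7]. Draw an input label $u$ and an output label $v$ independently. Qudit labels are uniform. Bosonic labels are Gaussian as in Lemma 8, with $\nu=\kappa\tanh^22r$ at the input and $\nu=\kappa'$ at the output. Define

$$
\begin{aligned}
&\text{for a qudit output:}&&\rho_0=I/d'^{\,m'},&&H_\theta=\operatorname{Re}\big[D(v)^\dagger\otimes D(u)^T\big],\\
&\text{for a bosonic output:}&&\rho_0=\sigma_{r'},&&H_\theta=\operatorname{Im}D(v)\otimes\big(\operatorname{Re}D(u)\big)^T,
\end{aligned}
$$

where $r'$ is chosen below. Let $\mathcal E_\theta$ be the map encoded, as in Eqs. (3) and (4), by

$$
M_\theta=I+\lambda H_\theta\quad\text{(Theorems 2 and 4)},\qquad M_\theta=I+\lambda(H_\theta+H_\theta^T)\quad\text{(Theorem 3)}.
$$

Since $H_\theta$ is a Hermitian contraction, $M_\theta\ge0$. The calculation in Lemma 6 then shows that $\mathcal E_\theta$ is completely positive. It preserves the trace if $v\neq0$, because $\operatorname{Tr}D(v)=0$ for qudits and $\operatorname{Tr}[\sigma_{r'}\operatorname{Im}D(v)]=0$ for modes, and likewise for the transposes. As $\rho_0^T=\rho_0$, the conjugate channel is encoded by $M_\theta^T$. So $\mathcal E_0$ and the channels used for Theorem 3 are self-conjugate.

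The operator $H_\theta$ is a fixed convex combination of terms $\zeta\,D(v)^{\pm1}\otimes(D(u)^T)^{\pm1}$ with $|\zeta|=1$. Expanding $H^{\otimes k}$ and applying Eq. (A5) and Lemma 8 to each term gives

$$
\|H^{\otimes k}\|_{\rm av}\le N_k^{-1/2}. \tag{B1}
$$

Note that $N_1=N$, and that $\|\cdot\|_{\rm av}$ is unchanged by transposition and by inserting identity factors.

**From learning to discrimination.** Use the query $(\alpha,v)$, where $\alpha=u$ for a qudit input and $\alpha=u/\tanh2r$ for a bosonic input. We claim that there is a set $\Theta$ of probability at least $1/5$ on which $v\ne0$, the query is allowed, and

$$
|C_{\mathcal E_\theta}(\alpha,v)|-|C_{\mathcal E_0}(\alpha,v)|>2\epsilon. \tag{B2}
$$

For a qudit output, let $\Theta$ require that $v\ne0$ and that each qubit label has even $q\cdot p$. A uniform $n$-qubit label is even and nonzero with probability $(1+2^{-n})/2-4^{-n}\ge1/2$. A label in odd dimension is nonzero with probability at least $8/9$. Hence $\Pr[\Theta]\ge1/4$.

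With $U=D(v)^\dagger\otimes D(u)^T$, Eq. (2) gives $C_{\mathcal E_\theta}(u,v)=\operatorname{Tr}[M_\theta U^\dagger]/N$ and $C_{\mathcal E_0}(u,v)=0$. On $\Theta$, each of $U,U^\dagger,U^T,U^*$ is a tensor product of displacement operators with no extra phase, so its trace against $U^\dagger$ is $0$ or $N$. Therefore $C_{\mathcal E_\theta}(u,v)\ge\lambda/2>2\epsilon$ for both choices of $M_\theta$.

For a bosonic output, the squared length of each bosonic query label is gamma distributed, and its mean equals the cutoff in Problem 1. The median of a gamma distribution lies below its mean [18], so the query is allowed with probability at least $1/4$.

Put $f=\operatorname{Tr}[X_\alpha\operatorname{Re}D(u)]$. For a qudit input, $f\ge1/2$ by orthogonality. For a bosonic input and an allowed query, Eq. (1) and $\cosh 2r\ge\kappa m$ give

$$
f=\tfrac12\big[g_r(u,\alpha)+g_r(u,-\alpha)\big]\ge\tfrac12e^{-|\alpha|^2/(2\cosh2r)}\ge\tfrac12e^{-1/2}>0.3 .
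$$

As $r'\to\infty$, $g_{r'}(v,w)$ tends to $1$ for $w=v$ and to $0$ otherwise. Almost surely $v\notin\{0,v^*,-v^*\}$, and then only the term $D(v)^\dagger$ of $\operatorname{Im}D(v)$ contributes to $C_{\mathcal E_\theta}(\alpha,v)$ in the limit. For both choices of $M_\theta$ we obtain

$$
C_{\mathcal E_0}(\alpha,v)\to0,\qquad|C_{\mathcal E_\theta}(\alpha,v)|\to\lambda f/2>2.4\,\epsilon .
$$

By Fatou's lemma, for a large enough finite $r'$, Eq. (B2) holds on a set of allowed queries of probability at least $1/5$. This proves the claim.

Now condition $\theta$ on $\Theta$. Once $\theta$ is revealed, a learner for Problem 1 can compare its estimate with the midpoint of the two values in Eq. (B2). This solves Problem 2 with probability at least $2/3$. Conditioning multiplies $\|\cdot\|_{\rm av}^2$ by at most $5$, so Eq. (6) gives

$$
T\ge\frac1{90\,\delta^2},\qquad\delta=\|M^{\otimes c}-I\|_{\rm av}, \tag{B3}
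$$

where $\delta$ is computed with the unconditioned distribution. For access to $\mathcal E\otimes\mathcal E^*$, the same bound holds with $M\otimes M^T$ in place of $M$.

**No conjugate access.** Expanding $(I+\lambda H)^{\otimes c}$ and using Eq. (B1) gives $\delta\le\sum_{k\ge1}\binom ck\lambda^kN_k^{-1/2}$, which proves Eq. (8). We have $\binom ck\lambda^k\le z^k/k!$ and $\sum_{k\ge j}z^k/k!\le e^zz^j/j!$. If $c$ is below every qudit dimension, all $N_k$ in the sum equal $N$, and $\delta\le e^zz/\sqrt N$. If both dimensions equal $d$, we use $N_k\ge1$ for $k\ge d$ and $d!\ge(d/e)^d$ to get

$$
\delta\le e^z\Big(\frac z{\sqrt N}+\Big(\frac{ez}d\Big)^d\Big).
$$

This proves Theorem 2.

**Self-conjugate channels.** Here $\delta=\lambda\|H+H^T\|_{\rm av}\le2\lambda/\sqrt N$, which proves Theorem 3.

**Conjugate access.** Expand the $2c$ factors of $(M\otimes M^T)^{\otimes c}$. By Eq. (B1), each of the $2c$ first-order terms contributes at most $\lambda/\sqrt N$. Each term of order $k\geq2$ has operator norm at most $\lambda^k$. Hence

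$$
\delta\le\frac{2z}{\sqrt N}+\sum_{k\ge2}\frac{(2z)^k}{k!}\le\frac{2z}{\sqrt N}+2z^2e^{2z},
$$

which proves Theorem 4. ∎

## Appendix C: Sequential calls within a round

*Proof of Proposition 5.* It suffices to establish Eq. (A1) for a sequential round. By Stinespring dilation, we may take the intermediate operations to be isometries. We show by induction that the state after $j$ calls is $RM^{\otimes j}R^\dagger$. Here $M=M_\theta$ or $M=I$ according to the hypothesis, and $R$ is a Hilbert–Schmidt operator that depends on neither the hypothesis nor $\theta$.

For $j=0$, take $R=|\psi\rangle$. An isometry $V$ replaces $R$ by $VR$. Before a call, write $R=\sum_i|i\rangle\otimes R_i$, where $|i\rangle$ runs over the basis of the register fed to the channel. Set $A=\sum_i\langle i|\otimes R_i$, which has the same Hilbert–Schmidt norm as $R$. For bounded $K$ and $Y$,

$$
\operatorname{Tr}_{\rm in}\big[(K\otimes I)RYR^\dagger\big]=\sum_{i,i'}\langle i'|K|i\rangle\,R_iYR_{i'}^\dagger=A(K^T\otimes Y)A^\dagger .
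$$

By Eq. (3), the call maps $RM^{\otimes j}R^\dagger$ to $R'M^{\otimes(j+1)}R'^\dagger$ with $R'=\rho_0^{1/2}\otimes A$. This completes the induction. ∎
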